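\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\tr}{\mathsf{Tr}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\calt}{\mathcal{T}}

\title{Sample Complexity of Triangle Counting with Incomplete Matrix-Vector Products: A Short Proof via Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The triangles of a graph can be counted approximately by applying Hutchinson's estimator to the cube of its adjacency matrix. Ghosh, Horesh, Kalantzis, Lu, Nowicki and Ubaru studied a version in which each entry of a matrix-vector product is observed only with probability $p_1$. Their main theorem states that a number of samples proportional to $\epsilon^{-2}\log(1/\delta)$ gives error at most $\epsilon$ with probability at least $1-\delta$. We prove it in a few lines by writing a sample as a signed count of walks of length three. The proof uses only elementary probability, allows arbitrary dependence among the observed entries of a product, and gives explicit constants. It also shows that, for fixed $\epsilon$, the number of samples scales as $p_1^{-3}$, which is optimal.
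\end{abstract}

\noindent\textbf{AMS:} 60E15; 65C05; 65F35

\section{Introduction}

Triangle counts are among the basic statistics of a network. A simple undirected graph $\mathcal G$ with $N$ nodes and adjacency matrix $\A$ has $\frac16\tr(\A^3)$ triangles. Averaging $\bx^\top\A^3\bx$ over random sign vectors $\bx$ estimates this trace at a cost of three matrix-vector products per sample \cite{hutchinson,avron}. On a distributed machine, some entries of a product may arrive late. Ghosh et al.\ \cite{ghosh} replace the missing entries by zeros and rescale the average, obtaining an estimator $L_n$ based on $n$ samples. Their main theorem \cite[Proposition 2]{ghosh} asserts that, for some $C>0$,
\begin{equation}\label{eq:source}
\pr\big[|L_n-\tr(\A^3)|\le\epsilon\big]\ge1-\delta
\quad\text{whenever}\quad n\ge Cp_1^6\epsilon^{-2}\log(\delta^{-1}).
\end{equation}
The constant $C$ is left unspecified, and in their argument it depends on the graph and on $p_1$.

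That argument separates the diagonal and off-diagonal parts of the quadratic form. It applies a sub-Gaussian lemma to each coordinate, expands a product of $N$ dependent factors, and estimates the remainder. All of these steps can be avoided. A sample is a sum of signs indexed by walks, and a missing entry can only delete terms from this sum. The size, mean and second moment of a sample can be read off from this description, and nothing more is needed.

This note makes three contributions.
\begin{enumerate}
\item We give a short, self-contained proof of \eqref{eq:source}, with a constant that depends on the graph alone.
\item From the same proof we obtain a bound that reflects the variance and has the optimal dependence on $p_1$.
\item As complements, we give a bound involving only $\tr(\A^3)$ and $\tr(\A^6)$, and a short derivation of the exact second moment that corrects one term in \cite[Proposition 1]{ghosh}.
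\end{enumerate}

Section~\ref{sec2} defines the estimator and expands it over walks. Section~\ref{sec3} proves the theorem. The complements, on which that proof does not rely, are in Section~\ref{sec4}, and Section~\ref{sec5} concludes.

\subsection{Related work}

Earlier analyses fall into two groups, according to whether the products are complete. For complete products, sample bounds were given by Avron \cite{avron} for triangles, by Avron and Toledo \cite{avrontoledo} for positive semidefinite matrices, and by Cortinovis and Kressner \cite{ck} for indefinite matrices. Incomplete products were treated by Kalantzis et al.\ \cite{kalantzis}, with one row selection per sample. The estimator with three selections and its unbiasedness are due to \cite{ghosh}, whose tail estimate follows Zhou's work on sparse Hanson--Wright inequalities \cite{zhou}. We know of no other proof of \eqref{eq:source}.

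The tools used here are classical. Our tail estimate is the textbook proof of Bernstein's inequality \cite{blm}, written out in full. The first bound of Proposition~\ref{pro:main} also follows from Lemma~\ref{lem:mean} and Hoeffding's inequality \cite{hoeffding}. The closest precedent is \cite[Remark 12]{ck}, which applies Bernstein's inequality to whole samples when the products are complete. Counting pairs of surviving subgraphs is standard in sampling algorithms for triangles \cite{doulion}. The termwise comparison with Gaussian moments in Section~\ref{sec4} goes back to Hanson and Wright \cite{hw}; see also \cite{achlioptas}. What we add is the observation that, because $\A$ is nonnegative, these tools handle the three row selections using only their marginal probabilities.

\subsection{Notations}

Vectors and matrices are set in bold, and $[N]=\{1,\dots,N\}$. The indicator of a statement $E$ is $1_{\{E\}}$. A \emph{walk} is a tuple $w=(i,j,k,\ell)$ with $A_{ij}A_{jk}A_{k\ell}=1$, and it is \emph{closed} if $i=\ell$. There are $[\A^3]_{i\ell}$ walks from $i$ to $\ell$. We put
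\[
W=\sum_{i,\ell}[\A^3]_{i\ell},\qquad \tau=\tr(\A^3),\qquad \sigma^2=\tau^2+2\,\tr(\A^6).
\]
Thus $W$ counts all walks and $\tau$ counts the closed ones. We assume that $\mathcal G$ has an edge, since otherwise $L_n=\tau=0$.

\section{The estimator as a sum over walks}\label{sec2}

Let $\calt\subseteq[N]$ be a random set of cardinality $T\in\{1,\dots,N\}$. Its row-selection matrix $\I_\calt$ is diagonal, with entries $1_{\{i\in\calt\}}$. The hypothesis of \cite{ghosh} is the following.

\begin{asm}\label{asm}
There are numbers $p_1,p_2$ such that $\pr[i\in\calt]=p_1$ and $\pr[i,j\in\calt]=p_2$ for all distinct $i,j\in[N]$.
\end{asm}

Note that $p_1=\ex[T]/N\ge1/N$. The condition on $p_2$ will be used only in Proposition~\ref{pro:exact}.

Let $\calt_1,\calt_2,\calt_3$ be independent copies of $\calt$, and let $\bx$ be a vector of independent uniform signs, independent of these sets. Define
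\[
Y=\bx^\top(\I_{\calt_3}\A)(\I_{\calt_2}\A)(\I_{\calt_1}\A)\bx,
\qquad
L_n=\frac1{np_1^3}\sum_{s=1}^nY_s,
\]
where $Y_1,\dots,Y_n$ are independent copies of $Y$. In \cite{ghosh} the factor $p_1^{-3}$ is written $N^3/T^3$. The two agree when $T$ is constant, and $p_1^{-3}$ is the value used in the proofs there.

Multiplying out the matrices gives a sum over the walks $w=(i,j,k,\ell)$:
\begin{equation}\label{eq:walks}
Y=\sum_w\xi_w\chi_w,\qquad
\xi_w=1_{\{i\in\calt_3,\ j\in\calt_2,\ k\in\calt_1\}},\qquad
\chi_w=x_ix_\ell .
\end{equation}
The family $(\xi_w)$ is independent of the family $(\chi_w)$, and $\ex[\xi_w]=p_1^3$ for every $w$.

\subsection{Unbiasedness and boundedness}

\begin{lem}\label{lem:mean}
We have $|Y|\le W$ and $\ex[Y]=p_1^3\tau$. In particular, $\ex[L_n]=\tr(\A^3)$.
\end{lem}

\begin{proof}
The sum \eqref{eq:walks} has $W$ terms, each in $\{-1,0,1\}$. A term has mean $p_1^3$ if its walk is closed, and mean $0$ otherwise.
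\end{proof}

\section{Analysis of the estimator}\label{sec3}

\subsection{Second Moment Bound}

The next lemma is needed only for the sharper bound \eqref{eq:n0b} below.

\begin{lem}\label{lem:second}
We have $\ex[Y^2]\le p_1^3\sigma^2$.
\end{lem}

\begin{proof}
By \eqref{eq:walks}, $\ex[Y^2]=\sum_{w,w'}\ex[\xi_w\xi_{w'}]\,\ex[\chi_w\chi_{w'}]$. The first factor is at most $\ex[\xi_w]=p_1^3$. The second is $1$ if the four endpoints can be matched in equal pairs, and $0$ otherwise. There are three matchings. The one that closes both walks holds for $\tau^2$ pairs $(w,w')$, and each of the other two holds for $\sum_{i,\ell}[\A^3]_{i\ell}^2=\tr(\A^6)$ pairs.
\end{proof}

\subsection{Sample Complexity}

\begin{pro}\label{pro:main}
Let $\epsilon>0$ and $0<\delta<1$. Under Assumption~\ref{asm}, we have $\pr[|L_n-\tr(\A^3)|\le\epsilon]\ge1-\delta$ for all $n\ge n_0$, with either of the choices
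\begin{align}
n_0&=8W^2p_1^{-6}\epsilon^{-2}\log(2/\delta),\label{eq:n0a}\\
n_0&=p_1^{-3}\big(4\sigma^2\epsilon^{-2}+2W\epsilon^{-1}\big)\log(2/\delta).\label{eq:n0b}
\end{align}
In particular, \eqref{eq:source} holds for all $\epsilon>0$ and $0<\delta\le\frac12$, with $C=16W^2N^{12}$.
\end{pro}

\begin{proof}
Put $\mu=p_1^3\tau$, $v=\ex[Y^2]$ and $t=p_1^3\epsilon$. For $|z|\le1$ we have $e^z\le1+z+z^2$. Hence, by Lemma~\ref{lem:mean},
\begin{equation}\label{eq:mgf}
\ex[e^{\pm\lambda Y}]\le1\pm\lambda\mu+\lambda^2v\le e^{\pm\lambda\mu+\lambda^2v}
\qquad(0<\lambda\le1/W).
\end{equation}
Take $\lambda=t/(2v+Wt)$, so that $\lambda\le1/W$ and $\lambda v\le t/2$. Markov's inequality, applied to $\exp(\pm\lambda\sum_s(Y_s-\mu))$, gives
\begin{equation}\label{eq:tail}
\pr[|L_n-\tau|>\epsilon]\le2e^{-n(\lambda t-\lambda^2v)}\le2\exp\Big(-\frac{nt^2}{4v+2Wt}\Big).
\end{equation}
If $t\ge2W$, the event on the left is empty, because $|Y_s-\mu|\le2W$. If $t<2W$, then $4v+2Wt\le8W^2$, because $v\le W^2$. This proves \eqref{eq:n0a}. Substituting $v\le p_1^3\sigma^2$ in \eqref{eq:tail} proves \eqref{eq:n0b}. Finally, \eqref{eq:source} follows from \eqref{eq:n0a}, since $p_1^{-6}\le N^{12}p_1^6$ and $\log(2/\delta)\le2\log(1/\delta)$ for $\delta\le\frac12$.
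\end{proof}

\begin{rem}[The range of $\delta$]
The bounds \eqref{eq:n0a} and \eqref{eq:n0b} cover every $\delta\in(0,1)$. In the form \eqref{eq:source}, any fixed number below $1$ can replace $\frac12$ after adjusting $C$, but some such restriction is necessary. For a single edge with $p_1=1$, we have $L_1=\pm2$ and $\tau=0$. So the conclusion fails for $n=\epsilon=1$, although $C\log(1/\delta)\le1$ when $\delta$ is close to $1$.
\end{rem}

\begin{rem}[The power of $p_1$]
Suppose that $\epsilon<\tau$ and $Wp_1^3\le\frac12$. By \eqref{eq:walks} and a union bound, $\pr[Y\ne0]\le Wp_1^3$. Therefore
\[
\pr[|L_n-\tau|>\epsilon]\ge\pr[L_n=0]\ge(1-Wp_1^3)^n\ge e^{-2nWp_1^3},
\]
and at least $(2W)^{-1}p_1^{-3}\log(1/\delta)$ samples are necessary. For one triangle together with $N-3\ge1$ isolated nodes, and $T=1$, we have $p_1=1/N$, while $W=24$ and $\sigma^2=168$ do not depend on $N$. Thus the power $p_1^{-3}$ in \eqref{eq:n0b} is optimal, and $C$ in \eqref{eq:source} cannot be an absolute constant.
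\end{rem}

\begin{rem}[The size of the constant]
The variance parameter in the tail estimate of \cite{ghosh} includes a constant $\Omega^*$ that is at least
\[
16p_1\tr(\A^6)+p_1^2\sum_{i<j}[\A^3]_{ii}[\A^3]_{jj},
\]
the quadratic coefficient of the polynomial $\Omega(\lambda)$ defined there. Since $[\A^3]_{ii}\le\tau/3$, this is at least $p_1^2\sigma^2/3$. The corresponding parameter in \eqref{eq:tail} is $v\le p_1^3\sigma^2$.
\end{rem}

\section{Complements}\label{sec4}

\subsection{A Bound in Terms of Traces Alone}

Applying the idea of Lemma~\ref{lem:second} to every moment removes $W$ from \eqref{eq:n0b}.

\begin{pro}\label{pro:traces}
In Proposition~\ref{pro:main} one may also take
\[
n_0=p_1^{-3}\big(12\sigma^2\epsilon^{-2}+6\sigma\epsilon^{-1}\big)\log(2/\delta).
\]
\end{pro}

\begin{proof}
Let $\bg$ be a standard Gaussian vector and put $G=\bg^\top\A^3\bg=\sum_wg_ig_\ell$, so that $\ex[G]=\tau$. The mean of a monomial in $\bx$ is nonnegative and at most the mean of the same monomial in $\bg$. A nonempty product of the $\xi_w$ has mean at most $p_1^3$. Expanding \eqref{eq:walks} therefore gives
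\[
0\le\ex[Y^m]\le p_1^3\,\ex[G^m]\qquad(m\ge1).
\]
Let $0<\lambda\le1/(3\sigma)$. The eigenvalues $\theta_i$ of $\A^3$ satisfy $|\theta_i|\le\sigma/\sqrt2$, so $|2\lambda\theta_i|\le\frac12$ and $\ex[e^{\lambda|G|}]$ is finite. Using $-\log(1-u)\le u+u^2$ for $|u|\le\frac12$, we get
\[
\log\ex[e^{\lambda G}]=-\tfrac12\sum_i\log(1-2\lambda\theta_i)\le\lambda\tau+\lambda^2\sigma^2=:z.
\]
Since $0\le z\le\frac43\lambda\sigma<1$, it follows that $\ex[e^{\lambda G}]\le1+z+z^2\le1+\lambda\tau+3\lambda^2\sigma^2$. Summing the moment inequalities over $m\ge2$ yields
\[
\ex[e^{\pm\lambda Y}]\le1\pm\lambda\mu+p_1^3\big(\ex[e^{\lambda G}]-1-\lambda\tau\big)
\le1\pm\lambda\mu+3p_1^3\sigma^2\lambda^2 .
\]
This is \eqref{eq:mgf} with $(3p_1^3\sigma^2,3\sigma)$ in place of $(v,W)$. Hence \eqref{eq:tail} holds with the same replacement, which gives the claim.
\end{proof}

\subsection{Exact Second Moment}

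The variance of $L_n$ is $(p_1^{-6}\ex[Y^2]-\tau^2)/n$. To compute it, put $q=p_1-p_2$ and
\[
S_1=\sum_i[\A^3]_{ii}^2,\qquad
S_2=\sum_{i,j}A_{ij}[\A^2]_{ij}^2,\qquad
S_3=\sum_i[\A^2]_{ii}[\A^4]_{ii}.
\]

\begin{pro}\label{pro:exact}
Under Assumption~\ref{asm},
\begin{align*}
\ex[Y^2]={}&p_2^2(p_1+p_2)\tr(\A^6)+p_2^3\tau^2+2p_2^2(2q-p_2)S_1+2p_2q(q-2p_2)S_2\\
&+2p_1p_2qS_3+p_1q^2W-2p_2q^2\tau .
\end{align*}
\end{pro}

\begin{proof}
For walks $w=(i,j,k,\ell)$ and $w'=(i',j',k',\ell')$,
\begin{align*}
\ex[\xi_w\xi_{w'}]&=(p_2+q1_{\{i=i'\}})(p_2+q1_{\{j=j'\}})(p_2+q1_{\{k=k'\}}),\\
\ex[\chi_w\chi_{w'}]&=1_{\{i=\ell,\,i'=\ell'\}}+1_{\{i=\ell',\,\ell=i'\}}+1_{\{i=i',\,\ell=\ell'\}}-2\cdot1_{\{i=\ell=i'=\ell'\}}.
\end{align*}
We have $1_{\{i=i'\}}\ex[\chi_w\chi_{w'}]=1_{\{i=i',\,\ell=\ell'\}}$. So multiplying the second line by $p_2+q1_{\{i=i'\}}$ gives its four endpoint conditions the weights in the table below. The last three columns count the pairs $(w,w')$ that satisfy the endpoint condition and the further condition at the top.
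\[
\begin{array}{l|c|ccc}
\text{endpoints}&\text{weight}&\text{none}&j=j'&j=j',\ k=k'\\\hline
i=\ell,\ i'=\ell'&p_2&\tau^2&S_1&S_2\\
i=\ell',\ \ell=i'&p_2&\tr(\A^6)&S_1&S_2\\
i=i',\ \ell=\ell'&p_1&\tr(\A^6)&S_3&W\\
i=\ell=i'=\ell'&-2p_2&S_1&S_2&\tau
\end{array}
\]
Reversing both walks shows that $k=k'$ gives the same counts as $j=j'$. The remaining two factors of $\ex[\xi_w\xi_{w'}]$ thus give the three columns the weights $p_2^2$, $2p_2q$ and $q^2$. Adding the weighted entries proves the formula.
\end{proof}

\begin{rem}
The formula in \cite[Proposition 1]{ghosh}, read for one unscaled sample, is the same except that it has $p_1q^2S_3$ in place of $p_1q^2W$. A triangle with $T=1$ tells them apart. There $Y$ is a sum of two independent signs with probability $12/27$ and is zero otherwise. Hence $\ex[Y^2]=24/27=p_1^3W$, whereas $p_1^3S_3=36/27$.
\end{rem}

\section{Conclusion}\label{sec5}

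The sample complexity theorem for triangle counting with incomplete products follows from one expansion over walks and one application of Markov's inequality. The argument gives explicit constants and the correct power of the observation probability. It uses no information about the dependence within a row selection, so it also covers the case in which a slow processor withholds a whole block of rows. A natural next question is how much the constants improve when that dependence is weak.

\end{document}
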